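\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newcommand{\CAST}{\textit{CAST}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bb}{\mathbf b}
\newcommand{\ee}{\mathbf e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\title{Rooting the Schur Tree: An Elementary Proof of the\\ Local Guarantees for CAST}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Cholesky solvers for Laplacian systems stay sparse by sampling the clique that each elimination creates. The \CAST-$\rho$ rule of Chaitanya, Musco, and Gionis does so with one random spanning tree on $\rho$ copies of each neighbor of the pivot. They prove that the normalized error has mean zero and second moment at most $1/\rho$, using the determinantal structure of random spanning trees.

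We give a simpler, self-contained proof. When the tree is directed toward a random root, the parents of two vertices behave like independent draws, except that the two cannot choose each other. This follows from one double count. Expanding the square of the error then gives its second moment \emph{exactly}, as the claimed bound minus a sum of squares. The identity also shows that the constant $1/\rho$ is optimal for every $\rho$. We include a counting proof of the companion minimax theorem for arbitrary connected graphs.
\end{abstract}

\section{Introduction}

Laplacian linear systems underlie computations in ranking, learning on graphs, and network flow. Approximate Cholesky methods precondition them by running Gaussian elimination and sampling the fill~\cite{KS,AC}. If the pivot has $d$ incident edges, of weights $a_1,\ldots,a_d$ with sum $a$, the fill is the \emph{Schur clique}
\begin{equation}\label{eq:clique}
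K=\sum_{i<j}\frac{a_ia_j}{a}\,\bb_{ij}\bb_{ij}^\top,
\qquad \bb_{ij}=\ee_i-\ee_j .
\end{equation}
A sampling rule replaces $K$ by a sparse random Laplacian $\widehat K$, and its accuracy is measured by the normalized error $Y=K^{+/2}(\widehat K-K)K^{+/2}$.

Chaitanya, Musco, and Gionis~\cite{CAST} build $\widehat K$ from a random spanning tree on $\rho$ copies of each neighbor. Their analysis of this rule, \CAST-$\rho$, culminates in the statement
\begin{equation}\label{eq:goal}
\E[Y]=0,\qquad \E[Y^2]\preceq\tfrac1\rho\,\Pi,
\end{equation}
where $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$~\cite[Theorem~4.8]{CAST}. We refer to~\eqref{eq:goal} as the main theorem.

For independent samples, as in Kyng and Sachdeva~\cite{KS}, a bound of this kind is immediate because the cross terms vanish. Tree edges are dependent, and~\cite{CAST} deals with the cross terms in three stages. The transfer-current theorem~\cite{BP,Lyons} gives the covariance matrix of the edge indicators. The Schur product theorem bounds that matrix by a diagonal one. A trace pairing with a Gram matrix then carries the bound over to matrix-valued sums. This suggests the following question.

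\begin{question}\label{que}
Can the edges of the \CAST{} tree be grouped so that the calculation for independent samples applies directly?
\end{question}

They can. We root the tree at random and assign each edge to its child endpoint. Every cross term is then a negative multiple of the square of a symmetric matrix, and can be dropped. Our contributions are as follows.

\begin{enumerate}
\item \textbf{An elementary proof of the main theorem.}
We prove~\eqref{eq:goal} for all degrees, weights, and splitting factors. One induction on forests replaces the three stages above and also supplies the edge marginals. The complete proof is Appendices~\ref{app:forest}--\ref{app:main}. It uses no determinant and quotes no theorem about random trees or electrical networks.

\item \textbf{An exact second moment and the optimal constant.}
The proof yields an identity for $\E[Y^2]$ (Theorem~\ref{thm:main}). From it we deduce that $1/\rho$ cannot be lowered (Proposition~\ref{prop:sharp}).
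\end{enumerate}

The other headline result of~\cite{CAST} is the minimax optimality of leverage-score marginals. Its original proof is already short, given the cited formula for tree marginals. We prove it too, with that formula included, so that both guarantees rest on counting alone (Theorem~\ref{thm:minimax}).

\paragraph{Origin of the ingredients.}
The counting arguments are classical. Lemma~\ref{lem:forest} is a weighted form of Pitman's double-counting proof of Cayley's formula~\cite{Pitman99,AZ}, and the count behind Theorem~\ref{thm:minimax} goes back to Kirchhoff~\cite{Kirchhoff}. What we add is the decomposition of the \CAST{} error by child vertex, the resulting identity, and the optimality of the constant.

\section{Preliminaries and Problem Setting}
\label{sec:prelim}

\paragraph{Laplacians and Schur cliques.}
For the Laplacian $L$ of a connected weighted graph, $L^+$ is the pseudoinverse and $L^{+/2}$ is its positive-semidefinite square root. Thus $L^+L=L^{+/2}LL^{+/2}=\Pi$. Throughout, $d\ge2$, the weights $a_i$ are positive, and $K$ is given by~\eqref{eq:clique}. With $\mathbf a=(a_1,\ldots,a_d)^\top$ we have $K=\operatorname{diag}(\mathbf a)-\mathbf a\mathbf a^\top/a$. For $i\ne j$, multiplying out gives
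\begin{equation}\label{eq:solve}
K\Bigl(\frac{\ee_i}{a_i}-\frac{\ee_j}{a_j}\Bigr)=\bb_{ij},
\qquad\text{and hence}\qquad
\bb_{ij}^\top K^+\bb_{ij}=\frac1{a_i}+\frac1{a_j}.
\end{equation}

\paragraph{Rooted forests.}
A \emph{rooted forest} on a finite set $P$ is a forest with vertex set $P$ in which each component has a root and all edges point toward the roots. We identify it with its set of arcs, so the empty set is the forest of $|P|$ isolated roots. An arc $s\to t$ makes $t$ the \emph{parent} of $s$. A \emph{rooted tree} is a rooted forest with one component. Every subset of a rooted tree is a rooted forest.

\section{Rooting the \CAST{} Tree}

\subsection{The \CAST{} update}

We recall the rule from~\cite{CAST}. Fix an integer $\rho\ge1$ and let $P=[d]\times[\rho]$. An element $s=(i,k)$ of $P$ is a \emph{copy} of the \emph{terminal} $i$. It has mass $\pi_s=a_i/(\rho a)$, so $\pi$ is a probability vector. Draw a spanning tree $T$ of the complete graph on $P$ with
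\[
\Prob(T)\;\propto\;\prod_{\{s,t\}\in T}\pi_s\pi_t\;=\;\prod_{t\in P}\pi_t^{\deg_T(t)} .
\]
The update is
\[
\widehat K=\sum_{\{s,t\}\in T}H_{st},
\qquad
H_{st}=\frac{a_ia_j}{\rho\,(a_i+a_j)}\,\bb_{ij}\bb_{ij}^\top
\quad\text{for copies $s$ of $i$ and $t$ of $j$.}
\]
Since $\bb_{ii}=0$, two copies of one terminal contribute nothing. We write $A_{st}=K^{+/2}H_{st}K^{+/2}$. These matrices are symmetric, with $A_{st}=A_{ts}$ and $A_{ss}=0$.

\subsection{Parent probabilities via double counting}

Draw a root $r\sim\pi$ independently of $T$, and let $\vec T$ be $T$ directed toward $r$. The root is used only in the analysis. Give a rooted forest $F$ the weight
\[
w(F)=\prod_{(s\to t)\in F}\pi_t .
\]
In $\vec T$, a vertex $t\ne r$ has $\deg_T(t)-1$ children and the root has $\deg_T(r)$. Therefore
\begin{equation}\label{eq:law}
\Prob(\vec T)\;\propto\;\pi_r\prod_{t\in P}\pi_t^{\deg_T(t)-1}\;=\;w(\vec T).
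\end{equation}

\begin{lemma}[Forest probabilities, after Pitman]\label{lem:forest}
Every rooted forest $F$ on $P$ satisfies $\Prob(F\subseteq\vec T)=w(F)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:forest}.
\end{proof}

We need this for one arc and for two. An arc $s\to t$, where $s\neq t$, is present with probability $\pi_t$. Two arcs $s\to s'$ and $t\to t'$ with $s\ne t$ form a rooted forest unless they are opposite, so
\begin{equation}\label{eq:pair}
\Prob(s\to s',\ t\to t')=
\begin{cases}
0 & \text{if } s'=t \text{ and } t'=s,\\
\pi_{s'}\pi_{t'} & \text{otherwise}
\end{cases}
\qquad (s'\ne s,\ t'\ne t).
\end{equation}

\section{Local Theory of the Rooted Update}

Let $Z_s$ be the normalized contribution of the edge above $s$. That is, $Z_s=A_{st}$ if $s$ has parent $t$, and $Z_s=0$ if $s$ is the root. Each edge has exactly one child endpoint, so
\begin{equation}\label{eq:Z}
Y=\sum_{s\in P}Z_s-\Pi,
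\qquad\text{and}\qquad
M_s:=\E[Z_s]=\sum_{t\in P}\pi_tA_{st}
\end{equation}
by Lemma~\ref{lem:forest} and $A_{ss}=0$.

\begin{proposition}[Unbiasedness]\label{prop:unbiased}
For every integer $\rho\ge1$, we have $\E[\widehat K]=K$. Consequently $\E[Y]=0$ and $\sum_sM_s=\Pi$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unbiased}.
\end{proof}

\subsection{Local second-moment identity for \texorpdfstring{\CAST-$\rho$}{CAST-rho}}

The grouping~\eqref{eq:Z} answers Question~\ref{que}.

\begin{theorem}[Main theorem, with exact remainder]\label{thm:main}
For every $d\ge2$, all positive weights $a_1,\ldots,a_d$, and every integer $\rho\ge1$, we have $\E[Y]=0$ and
\[
\E[Y^2]
\;=\;\frac1\rho\,\Pi-\sum_{s}M_s^2-\sum_{s\ne t}\pi_s\pi_tA_{st}^2
\;\preceq\;\frac1\rho\,\Pi ,
\]
where the last sum runs over ordered pairs.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The first two terms are the value that $\E[Y^2]$ would take if the $Z_s$ were independent. The third is the gain from forbidding two copies to be each other's parent. For $d=2$ the identity reads $\E[Y^2]=\frac{2a_1a_2}{a^2}\cdot\frac{\rho-1}{\rho^2}\,\Pi$, so the true second moment need not decrease with $\rho$. At large degrees, both subtracted sums can be negligible in a common direction.

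\begin{proposition}[Optimality of the constant]\label{prop:sharp}
Let $k\geq1$ be an integer, and let the pivot have two edges of weight $k$ and $k^2$ edges of weight $1$. Then $\|\E[Y^2]\|\ge(1-6/k)/\rho$ for every integer $\rho\ge1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Local minimax optimality}

Now let $L=\sum_ew_e\bb_e\bb_e^\top$ be the Laplacian of any connected graph on $[d]$, where $w_e>0$ and $\bb_e=\bb_{uv}$ for $e=(u,v)$. The \emph{leverage score} of $e$ is $\tau_e=w_e\bb_e^\top L^+\bb_e$. Let $\mathcal D$ be a distribution on spanning trees with edge marginals $p_e>0$. Giving each sampled edge the weight $w_e/p_e$ produces an unbiased estimate of $L$, in which that edge has normalized size $\tau_e/p_e$. Following~\cite{CAST}, the \emph{local risk} is $R_L(\mathcal D)=\max_e\tau_e/p_e$.

\begin{theorem}[{Minimax optimality, \cite[Theorem~4.5]{CAST}}]\label{thm:minimax}
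Every such $\mathcal D$ has $R_L(\mathcal D)\ge1$, and equality holds exactly when $p_e=\tau_e$ for all $e$. The distribution $\mu(T)\propto\prod_{e\in T}w_e$ has these marginals, and so minimizes the risk.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

For $L=K$, the distribution $\mu$ is that of \CAST-$1$, and Lemma~\ref{lem:forest} already gives its marginals. The two orientations of $\{i,j\}$ have total probability $(a_i+a_j)/a$, which equals $\tau_{ij}$ by~\eqref{eq:solve}.

\paragraph{Scope of the guarantees.}
Theorems~\ref{thm:main} and~\ref{thm:minimax} have the same hypotheses as their counterparts in~\cite{CAST}, and like them concern one elimination. Our second-moment argument uses the product form of the edge weights, which holds at every pivot. It bypasses, and does not reprove, the covariance inequality for general graphs in~\cite[Lemma~4.7]{CAST}.

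\section{Related Work}

\paragraph{Randomized approximate elimination.}
Kyng and Sachdeva~\cite{KS} sample independently and bound the variance by the size of one sample times the total mean. Our diagonal terms are treated in the same way. Gao, Kyng, and Spielman~\cite{AC} developed practical rules with connected updates. The closest work is~\cite{CAST}, which contains the only earlier proof of~\eqref{eq:goal} that we know. From that proof we keep the relation $A_{st}^2=A_{st}/\rho$ and the coefficient check for unbiasedness, and we rederive both below. Baumann, Kyng, and Z\"ocklein~\cite{VAC} found the $\rho=1$ rule independently. They compute its marginals by the matrix-tree theorem and contraction, and they do not treat the second moment.

\paragraph{Dependence in random spanning trees.}
On a general graph, joint edge probabilities are determinants of transfer currents~\cite{BP,Lyons}. Kyng and Song~\cite{KyngSong} use the strongly Rayleigh property to obtain matrix tail bounds for random trees. The single-edge formula $p_e=\tau_e$ is much older~\cite{Kirchhoff}; see~\cite{Wagner} for an exposition.

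\paragraph{Rooted trees and forest counts.}
The law~\eqref{eq:law} is known in probability as that of a $p$-tree. Pitman~\cite{Pitman99,Pitman01} studies these trees together with random forests and random mappings. The unrooted, unweighted counterpart of Lemma~\ref{lem:forest} is Moon's count of the trees that contain a given forest~\cite{Moon}. Bernardi~\cite{Bernardi} uses a different independence property exposed by rooting to count the spanning trees of the hypercube.

\paragraph{Conclusion.}
Indexed by child vertex, the contributions to a \CAST{} update are correlated only through the exclusion of two-cycles, and this exclusion lowers the second moment. One double count and one expansion of a square therefore give the $1/\rho$ bound together with its exact remainder.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:forest}}\label{app:forest}
\begin{proof}
Let $W(F)$ be the total weight of the rooted trees containing $F$. We show that $W(F)=w(F)$ by induction on the number $k$ of components of $F$. For $k=1$, the only such tree is $F$.

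Let $k>1$. Adding a new arc $s\to t$ to $F$ gives a rooted forest exactly when $s$ is the root of a component not containing $t$. Each $t\in P$ thus admits $k-1$ choices of $s$. Each rooted tree containing $F$ has $k-1$ arcs outside $F$, all of this kind. Summing over the admissible arcs and using the induction hypothesis,
\[
(k-1)\,W(F)=\sum_{s\to t}W\bigl(F\cup\{s\to t\}\bigr)
=(k-1)\sum_{t\in P}\pi_t\,w(F)=(k-1)\,w(F).
\]
In particular, the normalizing constant in~\eqref{eq:law} is $W(\emptyset)=1$. Hence $\Prob(F\subseteq\vec T)=W(F)=w(F)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unbiased}}\label{app:unbiased}
\begin{proof}
Adding the two orientations gives $\Prob(\{s,t\}\in T)=\pi_s+\pi_t$. Terminals $i<j$ have $\rho^2$ pairs of copies, which together contribute
\[
\rho^2\cdot\frac{a_i+a_j}{\rho a}\cdot\frac{a_ia_j}{\rho\,(a_i+a_j)}\,\bb_{ij}\bb_{ij}^\top
=\frac{a_ia_j}{a}\,\bb_{ij}\bb_{ij}^\top
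\]
to $\E[\widehat K]$. So $\E[\widehat K]=K$ and $\E[Y]=0$, and~\eqref{eq:Z} gives $\sum_sM_s=\Pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
By Proposition~\ref{prop:unbiased}, $Y=\sum_s(Z_s-M_s)$ has mean zero, and
\[
\E[Y^2]=\sum_{s,t}\bigl(\E[Z_sZ_t]-M_sM_t\bigr).
\]

\emph{Diagonal terms.} For copies $s,t$ of terminals $i\ne j$, equation~\eqref{eq:solve} shows that $\rho A_{st}=\mathbf x\mathbf x^\top/\|\mathbf x\|^2$ with $\mathbf x=K^{+/2}\bb_{ij}$. For $i=j$ we have $A_{st}=0$. Thus $\rho Z_s$ is always a projection, so $Z_s^2=Z_s/\rho$. The terms with $s=t$ therefore sum to
\[
\sum_s\bigl(M_s/\rho-M_s^2\bigr)=\Pi/\rho-\sum_sM_s^2 .
\]

\emph{Cross terms.} For $s\ne t$, compare
\[
\E[Z_sZ_t]=\sum_{s'\ne s,\;t'\ne t}\Prob(s\to s',\,t\to t')\,A_{ss'}A_{tt'}
\quad\text{with}\quad
M_sM_t=\sum_{s'\ne s,\;t'\ne t}\pi_{s'}\pi_{t'}\,A_{ss'}A_{tt'} .
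\]
By~\eqref{eq:pair}, the sums agree term by term except at $(s',t')=(t,s)$. Hence
\[
\E[Z_sZ_t]-M_sM_t=-\pi_s\pi_tA_{st}^2 .
\]

Adding the two kinds of terms gives the identity. The inequality follows because $M_s$ and $A_{st}$ are symmetric, so their squares are positive semidefinite.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let terminals $1$ and $2$ have weight $k$, and put $\alpha_i=a_i/a\le1/k$. For copies $s$ of $i$ and $t$ of $j$, write $Q_{ij}=\rho A_{st}$ and $B_i=\rho M_s=\sum_j\alpha_jQ_{ij}$. Each $Q_{ij}$ is an orthogonal projection, so $B_i\succeq0$. Also $\sum_iB_i=\Pi$. Theorem~\ref{thm:main} becomes
\[
\rho\,\E[Y^2]=\Pi-\sum_iB_i^2-\frac1\rho\sum_i\alpha_iB_i
\;\succeq\;\Bigl(1-\frac1k\Bigr)\Pi-\sum_iB_i^2 .
\]
Let $\mathbf z\perp\mathbf 1$ be the unit vector in the direction of $K^{+/2}\bb_{12}$. By~\eqref{eq:solve}, $K^+\bb_{12}=\bb_{12}/k$, and for $i\ne j$,
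\[
\|Q_{ij}\mathbf z\|^2=\frac{(\bb_{ij}^\top\bb_{12}/k)^2}{(1/a_i+1/a_j)(2/k)} .
\]
This equals $1$, $\frac1{2(k+1)}$, or $0$ according as two, one, or none of $i,j$ lie in $\{1,2\}$. For $i\le2$, convexity gives
\[
\|B_i\mathbf z\|^2\le\sum_j\alpha_j\|Q_{ij}\mathbf z\|^2\le\frac1k+\frac1{2k}.
\]
For each of the $k^2$ terminals $i\ge3$, the triangle inequality gives $\|B_i\mathbf z\|\le\frac2k(2k)^{-1/2}$, that is, $\|B_i\mathbf z\|^2\le2/k^3$. Altogether $\sum_i\|B_i\mathbf z\|^2\le5/k$, so $\rho\,\mathbf z^\top\E[Y^2]\mathbf z\ge1-6/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{proof}
We first find the marginals of $\mu$ by Kirchhoff's count. Let $N=\sum_T\prod_{f\in T}w_f$, summed over spanning trees, and fix an edge $e=(u,v)$. Let $F$ range over the two-component spanning forests that separate $u$ from $v$. Write $S_F$ for the component of $u$, and set
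\[
\mathbf h=\frac1N\sum_F\Bigl(\prod_{f\in F}w_f\Bigr)\mathbf 1_{S_F}.
\]
Adding $e$ is a bijection from these forests to the trees containing $e$, so $w_e\bb_e^\top\mathbf h=\mu(e\in T)$.

Next, $L\mathbf 1_{S_F}$ is the sum of $w_f(\ee_x-\ee_y)$ over the edges $f=\{x,y\}$ with $x\in S_F$ and $y\notin S_F$. The map $(F,f)\mapsto(F\cup\{f\},f)$ is a bijection onto the pairs $(T,f)$ in which $T$ is a spanning tree and $f$ lies on its path from $u$ to $v$. That path crosses $f$ from $x$ to $y$. The sum along each path telescopes, giving
\[
L\mathbf h=\sum_T\mu(T)\,(\ee_u-\ee_v)=\bb_e .
\]
Hence $\tau_e=w_e\bb_e^\top L^+L\mathbf h=w_e\bb_e^\top\mathbf h=\mu(e\in T)$.

Now $(p_e)$ and $(\tau_e)$ are both marginal vectors of random spanning trees, so both sum to $d-1$. If they coincide, then $R_L(\mathcal D)=1$. Otherwise $p_e<\tau_e$ for some $e$, and $R_L(\mathcal D)>1$.
\end{proof}

\end{document}
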